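# Blind Compressed Sensing Over an Incoherent Union of Subspaces: Efficient Recovery Down to the Counting and Low-Degree Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many signals an efficient algorithm needs in order to learn a block dictionary from compressive measurements. Each of $N$ signals in $\mathbb R^n$ uses $K$ of $L$ blocks of $k$ atoms, and is measured by its own Gaussian matrix with $m>Kk$ rows. The blocks are asymptotically orthogonal, the supports are uniform, the coefficients are isotropic, and $n\to\infty$ with $k,K,L,m$ fixed. If $m\ge C(\varepsilon,K)\log(2L)$, a polynomial-time algorithm recovers the dictionary and every signal to any precision once
$$\frac Nn\ \ge\ (1+\varepsilon)\max\Big\{\frac{Lk}{m-Kk},\ \frac{(Lk)^2}{m^2}\Big\}.$$
The first term is the threshold for uniqueness. The second is matched, up to the factor $m/(m+1)$, by a lower bound for polynomial tests of degree proportional to $n$. The second term can exceed the first only if $L>4K$, and then only in a window of values of $m$. It disappears if a small share of the measurements is spent on a few heavily measured signals.

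## I. Introduction

Dictionary learning seeks a matrix $D\in\mathbb R^{n\times r}$ under which signals $x_1,\dots,x_N$ have sparse representations. In the block-sparse version, $D$ has $L$ blocks of $k$ atoms, so that $r=Lk$. Each signal uses $K$ blocks, or $\kappa=Kk$ atoms. Blind compressed sensing (CS) asks for $D$ and the signals when only
$$y_i=A_ix_i,\qquad A_i\in\mathbb R^{m\times n},$$
is observed. A single sensing matrix does not suffice unless $D$ is further restricted [2].

Silva, Chen, Eldar, Sapiro and Carin [1] proposed using a different matrix for each signal, and treated $K=1$. Their uniqueness argument searches over all assignments of signals to blocks, and its rank test is not available for incomplete data [3]. For their alternating least-squares algorithm they show only that the objective converges. Their experiments display a phase transition. They leave open efficient recovery from realistic amounts of unclustered data, noise, and the case $K>1$.

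Later work gives partial answers. For $k=1$, Aghagolzadeh and Radha [3] prove uniqueness from order $Kn\binom LK^2/(m-2K)$ signals, and study an efficient method for sensing matrices that share rows. For missing entries and $K=1$, there are uniqueness conditions near the parameter count [4]. Provable algorithms in that setting use superpolynomially many signals at low sampling rates [5], and quadratic lifting needs order $k\sqrt L$ entries per signal [6]. For one block and accuracy $\eta$, Vaswani [7] uses $mN\gtrsim(n+N)k(k+\log\frac1\eta)$ and $m\gtrsim\max(k,\log n,\log N)\log\frac1\eta$. For mixed regression, which resembles $k=K=1$, efficient methods use $\tilde O(nL^2)$ small batches and some larger ones [8], [9]. These results are non-asymptotic and allow more general dictionaries than we do, but none locates the threshold for efficient recovery. Thresholds for related factorization models have been predicted by the replica method [10].

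We consider Gaussian sensing, asymptotically orthogonal blocks, uniform supports and isotropic coefficients, with $N/n\to\alpha$ and all other sizes fixed. Two numbers govern the problem:
$$\alpha_{\rm c}=\frac r{m-\kappa},\qquad \alpha_{\rm s}=\frac{r^2}{m^2}.\tag{1}$$
The counting threshold $\alpha_{\rm c}$ is where the solution becomes unique. Our main result is that efficient recovery is possible for $\alpha\ge(1+\varepsilon)\max(\alpha_{\rm c},\alpha_{\rm s})$, provided $m>\kappa$ and $m\ge C(\varepsilon,K)\log(2L)$. No labels or initial estimate are supplied. We also prove that low-degree tests fail below $\alpha_{\rm s}m/(m+1)$.

Since $\alpha_{\rm s}/\alpha_{\rm c}=r(m-\kappa)/m^2$, the picture in this range of $m$ is as follows, up to the factor $1+\varepsilon$.

- If $L\le4K$, the algorithm attains the counting threshold at every measurement rate.
- If $L>4K$, a gap opens where $r(m-\kappa)>m^2$. The ratio is largest at $m=2\kappa$, where it equals $L/(4K)$.
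- Fewer measurements per signal can close the gap. For $K=1$, $L\le k$ and large $k$, the counting threshold is attained with $m=k+1$.

The algorithm is built on approximate message passing (AMP), whose state evolution [11], [12] we use as a tool. AMP was applied to mixed regression in [13]. The new step is an exact identity for a ridge form of alternating least squares (Lemma 3). It shows that each iteration multiplies the signal-to-noise ratio by at least nearly $\alpha/\alpha_{\rm c}$, so the iteration cannot stall.

Several other ingredients are borrowed. The threshold $\alpha_{\rm s}$ is a spectral transition of the type studied in [14], [15], and we couple the spectral estimate to AMP by the device of Mondelli and Venkataramanan [16]. Separating subspaces by fourth moments comes from independent component analysis [17]. The last stage combines the alternation of [7] with truncation in the spirit of [18]. The lower bound follows the low-degree calculation for spiked Wishart matrices [19].

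Section II gives the model and the AMP tool. Section III proves the uniqueness and hardness results. Section IV describes the algorithm, Section V proves its convergence, and Section VI concludes.

## II. Problem Formulation

### A. Preliminaries

Fix $k,K,L,m$ with $m>\kappa$, and with $K<L$ or $K=L=1$. Let $n\to\infty$ and $N/n\to\alpha\in(0,\infty)$. We write $D[\ell]$ for block $\ell$ and $D_S$ for the blocks in a set $S$. A *support* is a $K$-element set of blocks. Norms are Euclidean or Frobenius unless marked otherwise. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

**Definition 1 (Model).**

- **Dictionary:** $D[\ell]^TD[\ell]=I$ for all $\ell$, and $D^TD\to I$. Independent uniformly random blocks have this property.
- **Signals:** $x_i=a_iDs_i$, with arbitrary amplitudes $a_i>0$. The $s_i$ are i.i.d. Each has a uniformly random support $S_i$ and is uniform on the unit sphere of those $\kappa$ coordinates.
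- **Sensing:** the $A_i$ have i.i.d. standard Gaussian entries, independent of the signals.

Note that $m$ may be much smaller than $r$, so knowing the span of $D$ does not determine the signals.

**Definition 2 (Equivalence).** Let $\mathcal G\subset O(r)$ be generated by permutations of the blocks and orthogonal maps within blocks. Put $\operatorname{dist}(U,D)=\min_{O\in\mathcal G}\|UO-D\|$. Dictionaries at distance zero are equivalent.

Let $\bar y_i=y_i/\|y_i\|$ and $Q=D(D^TD)^{-1/2}$, so that $\|Q-D\|\to0$. Let $A$ be the vertical stack of the $A_i$. We use standard facts on Gaussian tails, nets and VC classes [20]. In particular $\|A\|_{\rm op}\le C\sqrt n$ w.h.p., and an $N\times n$ standard Gaussian matrix has operator norm at most $(1+\sqrt\alpha+o(1))\sqrt n$ w.h.p.

### B. Message passing

Consider the recursion
$$\Omega_i^t=A_iU^t-F_i^{t-1},\qquad F_i^t=f_t(\Omega_i^t,\bar y_i),\qquad U^{t+1}=\frac1n\sum_iA_i^TF_i^t-b_tU^t.\tag{2}$$
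Call $f$ *admissible* if it is continuous, is Lipschitz in $\Omega$ uniformly in $\bar y$, and satisfies $f(\Omega O,\bar y)=f(\Omega,\bar y)O$ for $O\in\mathcal G$. Measure the state $(U^t,F^{t-1})$ by the norm $\|U\|+(\sum_i\|F_i\|^2/n)^{1/2}$. For admissible $f_t$, a step of (2) commutes with $\mathcal G$. W.h.p. it is also Lipschitz, with a constant independent of $n$.

The *channel with overlap* $q\in(0,1)$ is defined as follows. Let $Z,G\in\mathbb R^{m\times r}$ be standard Gaussian and let $s$ be distributed as $s_i$, all independent. Put $\sigma=\sqrt{1-q}$ and
$$y_0=Zs,\qquad\bar y=y_0/\|y_0\|,\qquad\Omega=\sqrt qZ+\sigma G,\qquad\Xi=\sigma Z-\sqrt qG.$$
Then $\Omega,\Xi,s$ are independent, and $Z=\sqrt q\Omega+\sigma\Xi$. Splitting $Z$ along $s$ gives, conditionally on $s$,
$$\Omega^T\bar y\overset{d}{=}(\sqrt q\chi+\sigma g_0)s+(I-ss^T)g.\tag{3}$$
Here $\chi\sim\chi_m$, $g_0\sim N(0,1)$ and $g\sim N(0,I_r)$ are independent. Define
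$$\mathsf a(f)=\frac{\alpha\,\mathbb E\langle\Xi,f\rangle}{r\sigma},\qquad\mathsf b(f)=\frac{\alpha\,\mathbb E\langle G,f\rangle}{r\sigma},\qquad\mathsf v(f)=\frac{\alpha\,\mathbb E\|f\|^2}{r}.$$

We use the following case of matrix-valued state evolution ([11, Appendix B], extending [12]).

**Fact (State evolution).** Let $W_i\in\mathbb R^{m\times p}$ be i.i.d. standard Gaussian, with $p/n\to1$. Let $V^0$ and the side variables $\omega_i$ be independent of the $W_i$. Suppose $(V^0)^TV^0\to C_{00}$, and the empirical law of the $\omega_i$ converges to that of $\omega$ in quadratic Wasserstein distance. Let $\phi_t(G,\omega)$ be continuous, of linear growth, and uniformly Lipschitz in $G$, with $\phi_{-1}=0$. Iterate
$$G_i^t=W_iV^t-\phi_{t-1}(G_i^{t-1},\omega_i),\qquad V^{t+1}=\frac1n\sum_iW_i^T\phi_t(G_i^t,\omega_i)-V^tB_t.$$
Let $G^0,G^1,\dots$ be centered jointly Gaussian matrices with i.i.d. rows, independent of $\omega$. Their row covariances are $C_{00}$, $C_{0,t+1}=0$, and
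$$C_{u+1,t+1}=\alpha\,\mathbb E\,\phi_u(G^u,\omega)^T\phi_t(G^t,\omega).$$
Assume each $C_{tt}$ is invertible, and take $B_t=\alpha C_{tt}^{-1}\mathbb E\,(G^t)^T\phi_t(G^t,\omega)$. Then $(V^u)^TV^t\to C_{ut}$. Moreover, the empirical law of $(\omega_i,G_i^0,\dots,G_i^t)$ converges to that of $(\omega,G^0,\dots,G^t)$ in the same distance.

**Lemma 1.** *Suppose admissible $f_t$ satisfy $\mathsf a(f_t)=\sqrt{q_{t+1}}$, $\mathsf v(f_t)=1-q_{t+1}$ and $\mathsf b(f_t)=b_t$ in the channel with overlap $q_t$. Let $F^{-1}=0$. Let $U^0$ be independent of the data, with orthonormal columns and $Q^TU^0\to\sqrt{q_0}I$. Then for each fixed $t$,*
$$Q^TU^t\to\sqrt{q_t}I,\qquad (U^t)^TU^t\to I,$$
*and the empirical law of $(\Omega_i^t,\bar y_i)$ converges to that of the channel with overlap $q_t$.*

*Proof.* Complete $Q$ to an orthogonal matrix $[Q\ Q_\perp]$. Apply the Fact with
$$W_i=A_iQ_\perp,\qquad\omega_i=(A_iQ,\bar y_i),\qquad V^0=Q_\perp^TU^0,\qquad\phi_t=f_t(\sqrt{q_t}Z+G,\bar y).$$
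The matrices $\mathbb EZ^Tf_t$, $\mathbb EG^Tf_t$ and $\mathbb Ef_t^Tf_t$ commute with $\mathcal G$, so they are scalar. Hence $C_{tt}=(1-q_t)I$ and $B_t=b_tI$. Since $Z-(\sqrt q/\sigma)G=\Xi/\sigma$, we also have $\alpha\mathbb EZ^Tf_t-b_t\sqrt{q_t}I=\sqrt{q_{t+1}}I$.

Thus $\sqrt{q_t}Q+Q_\perp V^t$ satisfies (2) with $o(1)$ errors. By the Lipschitz property it is within $o(1)$ of $U^t$. ∎

Any admissible $f$ with $\mathsf a(f)>0$ can be rescaled so that $\mathsf a^2+\mathsf v=1$. The new overlap $q'$ then satisfies
$$\frac{q'}{1-q'}=\frac{\alpha}{r(1-q)}\cdot\frac{(\mathbb E\langle\Xi,f\rangle)^2}{\mathbb E\|f\|^2}.\tag{4}$$

## III. Uniqueness and Hardness Results

The following theorem sets the benchmark for the algorithm. It holds for every $m>\kappa$. Parts (i) and (ii) are dimension counts, of the kind used in [4].

**Theorem 1 (Limits of blind CS).**

*(i) If $\alpha>\alpha_{\rm c}$, then w.h.p. every dictionary of $L$ orthonormal blocks of size $k$ that fits the data with $K$-block-sparse coefficients is equivalent to $D$.*

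*(ii) Let $\alpha<\alpha_{\rm c}$, let the blocks be independent and uniform, and let the nonzero coefficients be standard Gaussian. For large $n$, any estimator is equivalent to $D$ with probability zero.*

*(iii) Let $\mathbb P$ be the model with $a_i=1$ and $D$ uniform subject to $D^TD=I$. Let $\mathbb Q$ make all $y_i$ and $A_i$ independent and standard Gaussian. If $\alpha<r^2/(m(m+1))$, there are $c,C>0$ such that, for large $n$,*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le C\sqrt{\operatorname{Var}_{\mathbb Q}F}$$
*for every $F\in L^2(\mathbb Q)$ that is a polynomial of degree at most $cn$ in the entries of $A$. The coefficients of $F$ may depend arbitrarily on the $y_i$.*

*Proof of (i).* Condition on the signals. Consider a semialgebraic family of dictionaries $D'$ of dimension $p$. Requiring $D's_i'\ne x_i$ and $A_i(D's_i'-x_i)=0$ for $j$ given indices confines their sensing matrices to a set of dimension at most $p+j\kappa+jm(n-1)$. This set is null if $j(m-\kappa)>p$. So, almost surely, every fit from the family gets at most $p/(m-\kappa)$ signals wrong.

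Given a fit $D'$, let $J$ index its blocks that lie in $\operatorname{col}D$. There are finitely many possible $J$, and the preceding bound applies with $p\le nk(L-|J|)+r^2$. Call $S$ *matched* if $\operatorname{col}D_S=\operatorname{col}D'_{S'}$ for some support $S'$. Let $T$ be the union of the matched supports. Then $\operatorname{col}D_T\subseteq\operatorname{col}D'_J$, so $|T|\le|J|$.

Almost surely, any $\kappa$ signals with a common support are linearly independent. An unmatched support therefore has fewer than $\kappa\binom LK$ correctly recovered signals. It follows that at least $(1-|T|/L-o(1))N$ signals are wrong. Since $\alpha(m-\kappa)>Lk$, this forces $|T|=|J|=L$.

Now $p\le r^2$, so only $O(1)$ signals are wrong. Hence every support is matched, and $D'$ has rank $r$. Each $\operatorname{col}D[\ell]=\bigcap_{S\ni\ell}\operatorname{col}D_S$ is then a sum of blocks of $D'$. Having dimension $k$, it is a single block.

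*Proof of (ii).* Condition on $A$ and the supports. In Grassmannian charts, the subspaces and coefficients have a density on a space of dimension $r(n-k)+\kappa N>mN$. The data are a polynomial function of these parameters. Off a null set this map has constant rank, so in suitable local coordinates it is a projection with fibers of positive dimension. By Fubini's theorem, every measurable set on which it is injective is null.

The ordered subspaces and the data determine the coefficients almost surely. So for each ordering of the blocks, the map is injective on the success set of an estimator, up to a null set. This proves (ii).

*Proof of (iii).* Let $h_j$ be the orthonormal Hermite polynomials. For a Gaussian row $a$, a unit vector $x$ and a polynomial $F$,
$$\mathbb E[F(a)\mid a^Tx=y]=\sum_jh_j(y)\,\mathbb E[F(a)h_j(a^Tx)].$$
Apply this to all rows. It gives $\mathbb E_{\mathbb P}F=\mathbb E_{\mathbb Q}F\Lambda$, where $\Lambda$ is the part of degree at most $cn$ in $A$ of
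$$\mathbb E_{D,s}\prod_{\rm rows}\sum_jh_j(y)h_j(a^Tx_i).$$
After centering $F$, it suffices to bound $\mathbb E_{\mathbb Q}\Lambda^2$.

Let $D'$ be an independent copy of $D$, and put $M=D^TD'$. Recall that $\mathbb Eh_j(a^Tx)h_j(a^Tx')=(x^Tx')^j$. Hence $\mathbb E_{\mathbb Q}\Lambda^2$ is the sum of the coefficients of degree at most $cn$ in the formal series
$$\mathbb E_M\big[\mathbb E_{s,s'}(1-t\,s^TMs')^{-m}\big]^N.$$
Odd terms vanish, and $\mathbb E_{s,s'}(s^TMs')^2=\|M\|^2/r^2$. The bracket is therefore bounded coefficientwise by $\Psi(t^2\|M\|^2)$, where
$$\Psi(v)=1+bv+\sum_{j\ge2}m^{2j}v^j,\qquad b=\frac{m(m+1)}{2r^2}.$$
Choose $b'>b$ with $2\alpha b'<1$. Then $\Psi(v)\le e^{b'v}$ on some interval $[0,v_0]$. For $1\le j\le b'v_0N$, evaluating at $v=j/(b'N)$ bounds the coefficient of $v^j$ in $\Psi^N$ by $(eb'N/j)^j$.

A standard Gaussian $n\times r$ matrix factors as $D'R$, where $R$ is independent of $D'$ and $\mathbb ER=(1-o(1))\sqrt n\,I$. Jensen's inequality gives
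$$((1-o(1))n)^j\,\mathbb E\|M\|^{2j}\le\mathbb E(\chi^2_{r^2})^j\le2^jj!\,(j+1)^{r^2}.$$
Using $j!\le ej(j/e)^j$, we obtain, for small $c$,
$$\mathbb E_{\mathbb Q}\Lambda^2\le1+\sum_{j\ge1}ej(j+1)^{r^2}(2\alpha b'+o(1))^j=O(1).\qquad∎$$

Recovery with vanishing error would distinguish $\mathbb P$ from $\mathbb Q$: learn $D$ from all signals but one, and check the fit of the remaining one. Part (iii) is thus the standard low-degree evidence that recovery is hard. It is not a lower bound for all algorithms. Lattice methods overcome such bounds in some other noiseless problems [21].

## IV. Algorithm

The algorithm has four stages, all run on the same data. Its tuning constants $R,\tau,T,\mu,e_0,\rho$ do not depend on $n$ or $D$, and are chosen in Section V. Let $\psi(v)=\min\{1,(2-v)_+\}$, and put
$$\beta=\frac{m-1}r,\qquad\theta=\frac1{\alpha\beta},\qquad q_0=\frac{\alpha\beta^2-1}{\alpha\beta^2+\beta}.$$

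### A. Spectral estimate

Let $\hat U$ consist of the top $r$ orthonormal eigenvectors of
$$\hat M=\frac1n\sum_iA_i^T\bar y_i\bar y_i^TA_i.$$

### B. Separation of the blocks

Let $\mathcal H(z)$ be the symmetric fourth-order tensor with quartic form
$$u\mapsto\langle z,u\rangle^4-6\|u\|^2\langle z,u\rangle^2+3\|u\|^4.$$
We regard it as an operator on symmetric $r\times r$ matrices. With $z_i=\hat U^TA_i^T\bar y_i/(1+\theta)$, form
$$\frac1N\sum_i\psi(\|z_i\|/R)\,\mathcal H(z_i).$$
Draw a standard Gaussian element of its top $L$-dimensional eigenspace. Let $\hat O$ hold the eigenvectors of that matrix, sorted by eigenvalue. If $L=1$, take $\hat O=I$. Set
$$U^0=\hat U\hat O,\qquad F_i^{-1}=\frac\theta{1+\theta}\bar y_i\bar y_i^TA_iU^0.$$

### C. Ridge iterations

For an overlap $q$, a support $S$ and a vector $y$, define
$$\Sigma_S=\frac q\kappa\Omega_S\Omega_S^T+\sigma^2I,\qquad\hat s=\frac{\sqrt q}\kappa\Omega_S^T\Sigma_S^{-1}y,\qquad\hat\xi=\sigma\Sigma_S^{-1}y.$$
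Thus $\hat s$ is a ridge estimate of the coefficients, and $\sigma\hat\xi=y-\sqrt q\Omega_S\hat s$ is its residual. Let $H_S(\Omega,y)=\hat\xi\hat s^T$, padded with zero columns outside $S$. Put
$$f^{(q)}(\Omega,\bar y)=\sum_Sg_S\,H_S(\Omega,\sqrt m\,\bar y),$$
$$g_S=\psi\Big(\frac{\bar y^T\Sigma_S^{-1}\bar y}4\Big)\prod_{\ell\in S}\Big[1-\psi\Big(\frac{\|\Omega[\ell]^T\bar y\|^2-k}{\tau m}\Big)\Big].$$
The gate $g_S$ selects the support and discards poor fits.

Run $T$ steps of (2). At step $t$, take $f_t$ to be $f^{(q_t)}$ rescaled so that $\mathsf a^2+\mathsf v=1$, set $b_t=\mathsf b(f_t)$, and define $q_{t+1}$ by (4). These scalars are integrals that do not depend on $n$. Finally, replace each block $X$ of $U^T$ by $X(X^TX)^{-1/2}$. We denote this operation by $\operatorname{orth}$.

### D. Clipped alternating descent

Given $U$, let $\hat s_i$ be the best $K$-block-sparse least-squares fit of $y_i$ by $A_iU$. Let $\operatorname{clip}_e$ be projection onto the ball of radius $e$. Starting with $e=e_0$, repeat
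$$\Gamma=\frac1n\sum_iA_i^T\operatorname{clip}_e\Big(\frac{y_i-A_iU\hat s_i}{\|\hat s_i\|}\Big)\frac{\hat s_i^T}{\|\hat s_i\|},\qquad U\leftarrow\operatorname{orth}(U+\mu\Gamma),\qquad e\leftarrow\rho e.\tag{5}$$
Terms with $\hat s_i=0$ are omitted. The signal estimates for the current $U$ are $\hat x_i=U\hat s_i$.

## V. Convergence Result

**Theorem 2 (Efficient recovery).** *For every $\varepsilon\in(0,1)$ and $K$ there is $C_0=C_0(\varepsilon,K)$ with the following property. In the model of Definition 1, suppose*
$$m>\kappa,\qquad m\ge C_0\log(2L),\qquad\alpha\ge(1+\varepsilon)\max(\alpha_{\rm c},\alpha_{\rm s}).$$
*Then the tuning constants can be chosen, with $\rho<1$, so that w.h.p. the following hold.*

*(i) For every $t$, after $t$ steps of (5) we have $\operatorname{dist}(U,D)\le e_0\rho^t$.*

*(ii) For every $\eta\in(0,1)$, a total of $O(n^3+n^2\log(1/\eta))$ arithmetic operations gives $\|\hat x_i-x_i\|\le\eta\|x_i\|$ for all $i$.*

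*Suppose instead that $y_i=A_ix_i+a_iw_i$, with deterministic $w_i$ and $\nu^2=N^{-1}\sum_i\|w_i\|^2\to0$. Then (i) holds up to the first $t$ with $e_0\rho^t\le C_1\nu$. All constants other than $C_0$ may depend on $k,K,L,m,\alpha,\varepsilon$.*

We allow this noise throughout the proof. It does not change the limiting law of $(A_iQ,\bar y_i)$, or the independence of these variables from $A_iQ_\perp$. So Lemma 1 still applies.

### A. The initial estimate

The spectral estimate depends on the data, so Lemma 1 does not apply to it directly. We compare it with an auxiliary run of (2), marked by a star. This run uses $f_t=\theta\bar y\bar y^T\Omega$ and $b_t=\alpha\theta$. It starts from $F_*^{-1}=0$ and a deterministic orthonormal $U_*^0$ with $Q^TU_*^0=\sqrt{q_0}I$.

By (3), this $f_t$ has
$$\mathsf a=\sqrt q,\qquad\mathsf b=\alpha\theta,\qquad\mathsf v=\frac{1+q\beta}{\alpha\beta^2}.$$
At $q=q_0$ we have $\mathsf v=1-q_0$. Lemma 1 therefore applies, with constant overlap $q_0$.

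Write $\approx$ for a difference that vanishes in probability as first $n\to\infty$ and then $t\to\infty$. For families indexed by $i$, the difference is measured in mean square.

**Lemma 2.** *If $\alpha\beta^2>1$, $m>3$ and $R$ is large enough, then $(U^0,F^{-1})\approx(U_*^tO,F_*^{t-1}O)$ for some $O\in\mathcal G$.*

*Proof.* Let $\delta_t=\lim_n\|U_*^{t+1}-U_*^t\|^2$. In the Fact, $\phi_{t+1}-\phi_t=\theta\bar y\bar y^T(G^{t+1}-G^t)$. Hence
$$\delta_{t+1}=\alpha\mathbb E\|\phi_{t+1}-\phi_t\|^2=\alpha\theta^2\delta_t,\qquad\alpha\theta^2=\frac1{\alpha\beta^2}<1.$$
Consecutive states are therefore $\approx$ equal. Substituting in (2) gives
$$F_{*,i}^{t-1}\approx\frac\theta{1+\theta}\bar y_i\bar y_i^TA_iU_*^t,\qquad\hat MU_*^t\approx(1+\alpha+\alpha\theta+\theta^{-1})U_*^t.$$
The last scalar is strictly larger than $(1+\sqrt\alpha)^2$.

The vectors $Q_\perp^TA_i^T\bar y_i$ are i.i.d. standard Gaussian. By interlacing, the $(r+1)$st eigenvalue of $\hat M$ is at most $(1+\sqrt\alpha)^2+o(1)$. Since $U_*^t$ has $r$ nearly orthonormal columns, $U_*^t\approx\hat UO_1$ for some $O_1\in O(r)$. This settles the case $L=1$. In general it gives $O_1^Tz_i\approx(\Omega_{*,i}^t)^T\bar y_i$, whose empirical law tends to (3).

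Let $z$ have the law (3). The Hermite polynomial $\mathrm{He}_4(v)=v^4-6v^2+3$ satisfies $\mathbb E\,\mathrm{He}_4(av+\sqrt{1-a^2}g_0)=a^4\mathrm{He}_4(v)$, and $\mathbb E\,\mathrm{He}_4(\chi)=(m-1)(m-3)$. So the quartic form of $\mathbb E\mathcal H(z)$ is $q_0^2(m-1)(m-3)\mathbb E\langle s,u\rangle^4$. This is a positive multiple of
$$p_2\|u\|^4+(p_1-p_2)\sum_\ell\|u[\ell]\|^4,\qquad p_1=\frac KL>p_2=\frac{K(K-1)}{L(L-1)}.$$
Let $P_\ell$ project onto the coordinates of block $\ell$. The corresponding operator is a positive multiple of
$$X\mapsto p_2(\operatorname{tr}(X)I+2X)+(p_1-p_2)\sum_\ell\big(\operatorname{tr}(P_\ell X)P_\ell+2P_\ell XP_\ell\big).$$
Its eigenvalues on $\operatorname{span}\{P_\ell\}$ exceed those on the orthogonal complement by at least $(p_1-p_2)k$.

This span is the space fixed by all orthogonal maps within blocks. It therefore remains invariant after the radial cutoff, and the gap persists for large $R$. The truncated summands are bounded and Lipschitz, so the empirical operator converges. Consequently, the random matrix drawn in the second stage is $\approx O_1(\sum_\ell g_\ell P_\ell)O_1^T$, with i.i.d. Gaussian $g_\ell$. These are almost surely distinct, so $\hat O\approx O_1O$ for some $O\in\mathcal G$. ∎

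### B. The ridge iterations do not stall

Work in the channel with overlap $q$, and condition on the true support $S$. Put $\xi=\Xi s$, so that $y_0=\sqrt q\Omega s+\sigma\xi$. The vector $\xi$ is standard Gaussian and independent of $(\Omega,s)$. Let
$$H=H_S(\Omega,y_0),\qquad X=\langle H,\xi s^T\rangle,\qquad J=\mathbb EX.$$
Since $\mathbb E[\Xi\mid\Omega,s,\xi]=\xi s^T$, we have $J=\mathbb E\langle\Xi,H\rangle$. Define also
$$\lambda=\kappa\sigma^2/q,\qquad\mathcal R=(\Omega_S\Omega_S^T+\lambda I)^{-1},\qquad d=\operatorname{tr}(\Omega_S^T\mathcal R\Omega_S).$$

**Lemma 3.** *For all $m>\kappa$ and $q\in(0,1)$,*
$$J=m-\frac{\mathbb Ed}q\ \ge\ q(m-\kappa),\qquad\mathbb E\|H\|^2\le\Big(1+\frac2m\Big)J.$$
*Moreover $\mathbb E[X\mid\Omega]\ge0$. When $d\ge1/2$, we have $\mathbb E[X^2\mid\Omega]^{1/2}\le C\,\mathbb E[X\mid\Omega]$ for an absolute constant $C$.*

*Proof.* Let $u=\sqrt\kappa\,s_S$, $\hat u=\sqrt\kappa\,\hat s$ and $\Phi=[\sqrt{q/\kappa}\,\Omega_S\ \ \sigma I]$. Then
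$$y_0=\Phi\binom u\xi,\qquad\binom{\hat u}{\hat\xi}=\Pi\binom u\xi,$$
where $\Pi=\Phi^T(\Phi\Phi^T)^{-1}\Phi$ is a projector of rank $m$. Its blocks are
$$\Pi_{11}=\Omega_S^T\mathcal R\Omega_S,\qquad\Pi_{22}=\lambda\mathcal R,\qquad\Pi_{12}=\sqrt\lambda\,\Omega_S^T\mathcal R.$$
Thus $\operatorname{tr}\Pi_{11}=d$ and $\operatorname{tr}\Pi_{22}=m-d\ge1$. Put $d'=\|\Pi_{12}\|^2$. Since $\Pi^2=\Pi$,
$$d'\le\min(d,m-d)\le2d(m-d)/m.\tag{6}$$
With $B=u^T\Pi_{12}\xi$, we have $\kappa X=(\xi^T\Pi_{22}\xi+B)(u^T\Pi_{11}u+B)$. Hence
$$\kappa\,\mathbb E[X\mid\Omega]=(m-d)d+d'.\tag{7}$$

Gaussian integration by parts in $d=\langle\Omega_S,\mathcal R\Omega_S\rangle$ gives
$$\mathbb Ed=\mathbb E\big[(\kappa-d)\operatorname{tr}\mathcal R-\|\mathcal R\Omega_S\|^2\big].$$
Multiplying by $\lambda$, this reads $\lambda\mathbb Ed=\mathbb E[(\kappa-d)(m-d)-d']$. Add it to the expectation of (7). The nonlinear terms cancel, leaving
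$$\kappa J+\lambda\mathbb Ed=\kappa(m-\mathbb Ed).$$
As $\kappa+\lambda=\kappa/q$, this is the stated identity.

The eigenvalues of $\Omega_S^T\Omega_S$ have mean $m$, and $v\mapsto v/(v+\lambda)$ is concave. So $\mathbb Ed\le\kappa m/(m+\lambda)$, which gives
$$J\ge q(m-\kappa)\,\frac m{mq+\kappa(1-q)}\ge q(m-\kappa).$$

Next, $\kappa\|H\|^2=\|\hat u\|^2\|\hat\xi\|^2$. If $u$ were standard Gaussian, the conditional mean of this quantity would be $(m-d)d+2d'$. For spherical $u$, only the term $\|\Pi_{11}u\|^2\|\Pi_{21}u\|^2$ changes. It is nonnegative, and its mean is multiplied by $\kappa/(\kappa+2)$. Now (6) and (7) give the bound on $\mathbb E\|H\|^2$.

Finally, diagonalization and Minkowski's inequality bound the conditional $L^4$ norms of $\xi^T\Pi_{22}\xi$, $u^T\Pi_{11}u$ and $B$ by $C(m-d)$, $Cd$ and $C\sqrt{d'}$. If $d\ge1/2$, then $\sqrt{d'}\le\sqrt2\min(d,m-d)$. Hölder's inequality and (7) finish the proof. ∎

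The next lemma shows that the unknown support and amplitude cost arbitrarily little.

**Lemma 4.** *Given $\delta,q_*\in(0,1)$ and $K$, there are $\tau,C_0>0$ with the following property. If $m\ge C_0\log(2L)$ and $q\in[q_*,1)$, then $f=f^{(q)}$ is admissible and*
$$\mathbb E\langle\Xi,f\rangle\ge(1-\delta)J,\qquad\mathbb E\|f\|^2\le(1+\delta)J.$$

*Proof.* For fixed $q$, the functions $\Sigma_S^{-1}$ and $\Sigma_S^{-1}\Omega_S$ are bounded and have bounded derivatives. The gates are bounded and Lipschitz, and equivariance is clear. So $f$ is admissible.

The identity $\|\hat\xi\|^2+\kappa\|\hat s\|^2=y^T\Sigma_S^{-1}y$ and the first factor of the gate give, for every support,
$$\|g_SH_S(\Omega,\sqrt m\bar y)\|\le4m.\tag{8}$$

Fix a small $\delta'\le1/3$, and let $S$ be the true support. Choose $\tau$ so that the event
$$\mathcal B=\Big\{\min_{\ell\in S}\|s[\ell]\|^2<3\tau/q_*\Big\}$$
has probability at most $\delta'^2$. This can be done uniformly in $k$. Indeed, write $s$ as a normalized Gaussian vector, use $\Pr(\chi_k^2<vk)\le(ev)^{k/2}$ for each block, and use Markov's inequality for the norm. In the rest of the proof, $c,C$ depend only on $\delta',q_*,K$.

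*Wrong supports.* Any other support contains some $\ell\notin S$, and then $\|\Omega[\ell]^T\bar y\|^2\sim\chi_k^2$. Since $k<m$, the gate of that support is nonzero with probability at most $e^{-cm}$. By (8), the wrong supports contribute at most $CL^Km^2e^{-cm}$ both to the $L^2$ norm of $f$ and to $|\mathbb E\langle\Xi,f\rangle|$.

*The true support.* Its term is $wH$, with $w=g_Sm/\|y_0\|^2$. Let $\mathcal E$ be the event that
$$\big|m/\|y_0\|^2-1\big|\le\delta',\qquad\|\xi\|^2\le2m,\qquad\|\Omega_S\|^2\ge m\kappa/2,$$
$$\|\Omega[\ell]^T\bar y\|^2\ge k+qm\|s[\ell]\|^2-\tau m\quad\text{for all }\ell\in S.$$
By (3), $\Omega[\ell]^T\bar y$ is distributed as $(\sqrt q\chi+\sigma g_0-s^Tg)s[\ell]+g[\ell]$. Gaussian tail bounds therefore give $\Pr(\mathcal E^c)\le Ce^{-cm}$.

On $\mathcal E$ we have $y_0^T\Sigma_S^{-1}y_0\le\kappa+\|\xi\|^2\le3m$, so the first factor of $g_S$ equals one. Outside $\mathcal B$, so do the other factors. Thus, on $\mathcal E$,
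$$0\le w\le1+\delta',\qquad|w-1|\le\delta'+1_{\mathcal B}.$$
On $\mathcal E$ we also have $d\ge\|\Omega_S\|^2/(\|\Omega_S\|^2+\lambda)\ge1/2$, provided $m\ge2/q_*$.

The event $\mathcal B$ is independent of $\Omega$. The conditional Cauchy–Schwarz inequality and Lemma 3 thus bound $\mathbb E[|w-1||X|;\mathcal E]$ by an absolute constant times $\delta'J$. Lemma 3 also gives
$$\mathbb E[\|wH\|^2;\mathcal E]\le(1+\delta')^2(1+2/m)J.$$
On $\mathcal E^c$, use (8) together with $|X|\le(\kappa+\|\xi\|^2)\|\xi\|$. The contribution of $\mathcal E^c$ to either expectation is at most $Cm^2e^{-cm}$.

Since $\mathbb E\langle\Xi,wH\rangle=\mathbb E[wX]$ and $J\ge q_*$, the lemma follows by taking $\delta'$ small and then $C_0$ large. ∎

### C. Local convergence

Let $P_i^\perp$ project onto the orthogonal complement of $\operatorname{col}(A_iD_{S_i})$. The linearized residual is $T_i(\Delta)=P_i^\perp A_i\Delta s_i$.

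**Lemma 5.** *If $\alpha>\alpha_{\rm c}$, there is $c_0>0$ such that w.h.p.*
$$\sum_i\min(\|T_i(\Delta)\|^2,1)\ge c_0n$$
*for all $\Delta$ with $\|\Delta\|=1$ and $D[\ell]^T\Delta[\ell]=0$ for every $\ell$.*

*Proof.* Let $P_S$ project onto $\operatorname{col}D_S$. Put $v_i=\|(I-P_{S_i})\Delta s_i\|\le1$ and $\Delta^\perp=(I-QQ^T)\Delta$. Given the $s_i$, the variables $\|T_i(\Delta)\|$ are independent, with laws $v_i\chi_{m-\kappa}$.

Fix $\delta>0$ with $(1-\delta)^2\alpha>\alpha_{\rm c}$. Assign each $i$ to a uniformly random block of $S_i$. We claim that for some $\zeta>0$, w.h.p. every $\Delta$ in the statement has these two properties:

- (a) For each $\ell$, at least $(1-\delta)N/L$ indices assigned to $\ell$ have $v_i\ge\zeta\|\Delta^\perp[\ell]\|$.
- (b) At least $\zeta N$ indices have $v_i\ge\zeta$.

On each support these are quadratic inequalities in $s_i$. They form a VC class of fixed dimension, so it suffices to check the probabilities. For any matrix $B\neq0$ with $\kappa$ columns, $\Pr(\|Bs_S\|<\zeta\|B\|)\to0$ as $\zeta\to0$, uniformly in $B$. Since $v_i\ge\|\Delta^\perp s_i\|$, this gives (a).

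For (b), note that each block other than $\ell$ is missed by some support containing $\ell$. Hence $\sum_S\|(I-P_S)\Delta_S\|^2\ge1-o(1)$. Applying the same estimate to the largest term gives (b).

Condition on (a) and (b), and fix $\Delta$. Take $t<\zeta$ so small that $e^{-1/t^2}\le t^{m-\kappa}$. The Laplace transform of $\chi^2_{m-\kappa}$ gives
$$\mathbb E\exp\big(-\min(\|T_i\|^2,1)/t^2\big)\le2\min(1,t/v_i)^{m-\kappa}.$$
Bound the product over $i$ once by (a) and once by (b). Take the geometric mean of the two bounds, with weights $1-\delta$ and $\delta$. Markov's inequality yields
$$\Pr\Big\{\sum_i\min(\|T_i\|^2,1)\le t^2N\Big\}\le C^nt^{\delta\zeta N}\prod_\ell\min\Big(1,\frac t{\|\Delta^\perp[\ell]\|}\Big)^p.\tag{9}$$
Here $p=(1-\delta)^2(m-\kappa)N/L\ge kn+1$ for large $n$, and $C$ does not depend on $t$.

Fix a small $\iota>0$. Cover the unit balls containing each $\Delta^\perp[\ell]$, and the one containing $Q^T\Delta$, by balls of radius $\iota t$ with $\iota t$-separated centers. From each product of balls, pick one $\Delta$ as in the statement, if there is one.

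For block $\ell$, at most $(C2^j)^{kn}$ centers have norm at most $2^jt$. Sum (9) over the chosen points by dyadic shells. Because $p\ge kn+1$, each block contributes a factor at most $C^n$. The component $Q^T\Delta$ contributes $(C/t)^{r^2}$. The total is at most $C^nt^{\delta\zeta N-r^2}$, which tends to zero for a small fixed $t$.

The square root of the sum in the statement is $\|A\|_{\rm op}$-Lipschitz in $\Delta$. If $\iota$ was chosen small enough, it is therefore at least $t\sqrt N/2$ for every $\Delta$. ∎

**Lemma 6.** *If $\alpha>\alpha_{\rm c}$, there are $\mu,e_0,C_1>0$ and $\rho<1$ such that w.h.p. the following holds. For all $e>0$ with $C_1\nu\le e\le e_0$, and all $U$ with orthonormal blocks and $\operatorname{dist}(U,D)\le e$, one step of (5) gives distance at most $\rho e$.*

*Proof.* By scale invariance, assume $a_i=1$. By equivariance, assume the distance is attained at $O=I$. Let $\Delta=U-D$. Then $D[\ell]^TU[\ell]$ is symmetric, so $D[\ell]^T\Delta[\ell]=-\Delta[\ell]^T\Delta[\ell]/2$. Removing these components gives a matrix $\Delta'$ with $T_i(\Delta')=T_i(\Delta)$. For small $e_0$, it satisfies $\|\Delta\|^2/2\le\|\Delta'\|^2\le e^2$.

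Let $\Gamma_0=-\frac1n\sum_iA_i^T\operatorname{clip}_e(T_i)s_i^T$. By Lemma 5 and the bound on $\|A\|_{\rm op}$,
$$-\langle\Gamma_0,\Delta\rangle\ge\frac1n\sum_i\min(\|T_i\|^2,e^2)\ge\frac{c_0}2\|\Delta\|^2,\qquad\|\Gamma_0\|\le C\|\Delta\|.$$
A small fixed $\mu$ therefore gives $\|\Delta+\mu\Gamma_0\|\le\rho_0e$, with $\rho_0<1$.

It remains to compare $\Gamma$ with $\Gamma_0$. Call an index $i$ *$B$-regular* if

- $\|A_iD\|\le B$;
- $\sigma_{\min}(A_iD_S)\ge1/B$ for every support $S$;
- $A_iDs_i$ is at distance at least $1/B$ from $\operatorname{col}(A_iD_S)$ for every $S\ne S_i$.

The last distance has the law $\|(I-P_S)Ds_i\|\chi_{m-\kappa}$. Small-ball bounds in fixed dimension thus show that regularity fails with probability at most $CB^{-c}$. Given $\delta>0$, choose $B$ so that w.h.p. at most $\delta N$ indices are irregular.

Put $h_i=\|A_i\Delta\|+\|w_i\|$. Taking $C_1\ge1$, we have $\sum_ih_i^2\le Cne^2$. Suppose $i$ is regular and $h_i\le h$, where $h$ is small in terms of $B$. Then the least-squares fit selects $S_i$, and
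$$\hat s_i=s_i+O_B(h_i),\qquad y_i-A_iU\hat s_i=-T_i+O_B(h_i^2+\|w_i\|).$$
Clipping is 1-Lipschitz. So the matrices multiplying $A_i^T$ in $\Gamma$ and in $\Gamma_0$ differ by $O_B(hh_i+\|w_i\|)$.

There are at most $\delta N+Cne^2/h^2$ other indices, and for each the difference is at most $2e$. Hence
$$\|\Gamma-\Gamma_0\|\le C_B(he+\nu)+Ce\sqrt{\delta+e^2/h^2}.$$
Choose $\delta$, then $h$ and $C_1$, then $e_0$, so that $\mu\|\Gamma-\Gamma_0\|\le(1-\rho_0)e/3$.

Finally, orthonormalization sends $D[\ell]+E$ to
$$D[\ell]+E-\tfrac12D[\ell]\big(D[\ell]^TE+E^TD[\ell]\big)+O(\|E\|^2).$$
The linear part is an orthogonal projection of $E$, so the error grows by at most $O(e^2)$. Reducing $e_0$ if necessary, we may take $\rho=(2+\rho_0)/3$. ∎

### D. Completion of the proof

*Proof of Theorem 2.* For large $C_0$, the hypothesis on $\alpha$ gives $\alpha\beta^2\ge(1+\varepsilon/2)\max(1,\beta)$. Therefore
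$$\frac{q_0}{1-q_0}=\frac{\alpha\beta^2-1}{1+\beta}\ge\frac\varepsilon4,$$
and so $q_0\ge\varepsilon/5$. Apply Lemma 4 with $q_*=\varepsilon/5$ and $\delta=\varepsilon/12$. By (4) and Lemma 3,
$$\frac{q_{t+1}}{1-q_{t+1}}\ \ge\ \frac{(1-\delta)^2}{1+\delta}\cdot\frac{\alpha(m-\kappa)}r\cdot\frac{q_t}{1-q_t}\ \ge\ \Big(1+\frac\varepsilon2\Big)\frac{q_t}{1-q_t}.\tag{10}$$
Thus $q_t\to1$. Fix $T$ so that $\sqrt{2r(1-\sqrt{q_T})}<e_0/4$.

Run the auxiliary recursion for $t$ steps, and follow it with the $T$ ridge iterations. Lemma 1 applies to this whole run, so its output is within $e_0/4+o(1)$ of $D$.

The ridge iterations do not depend on $t$, are Lipschitz, and commute with $\mathcal G$. By Lemma 2, letting $n\to\infty$ and then $t\to\infty$, the algorithm's own $U^T$ is w.h.p. within distance $e_0/2$ of $D$. Orthonormalization moves to the nearest matrix with orthonormal blocks, so it at most doubles the distance.

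Lemma 6 is uniform in $U$ and $e$, so it can be iterated. This proves (i) and the statement about noise.

For (ii), w.h.p. all indices are $n^C$-regular for a suitable $C$. The perturbation constants for least squares are polynomial in $B$. Hence $\operatorname{dist}(U,D)\le\eta n^{-C'}$ gives every support correctly, and every signal to relative accuracy $\eta$. This takes $O(\log(n/\eta))$ steps of cost $O(n^2)$ each. The spectral stage costs $O(n^3)$. ∎

The condition $\alpha>\alpha_{\rm s}$ was used only to obtain the first overlap. It can be removed by mixing measurement rates, an idea related to the use of small and large batches in [8].

**Theorem 3 (Two measurement rates close the gap).** *Keep the assumptions of Theorem 2, but require only $\alpha\ge(1+\varepsilon)\alpha_{\rm c}$. There is an $m'$, independent of $n$, with the following property. If $\lceil\varepsilon rn/m'\rceil$ further signals from the model are measured with $m'$ Gaussian rows each, then the conclusions of Theorem 2 hold. The extra cost is $\varepsilon rn+O(1)$ measurements.*

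*Proof.* Run the first two stages on the further signals, for which $\alpha'=\varepsilon r/m'$ and $\beta'=(m'-1)/r$. Their overlap satisfies
$$\frac{q_0}{1-q_0}=\frac{\alpha'\beta'^2-1}{1+\beta'}\to\varepsilon\qquad\text{as }m'\to\infty.$$
So $q_0\ge\varepsilon/5$ for large $m'$.

By Lemma 2, $Q^TU^0\to\sqrt{q_0}I$ up to an element of $\mathcal G$. Moreover, $U^0$ is independent of the original data. Start the ridge iterations on the original data from this $U^0$, with $F^{-1}=0$. Lemma 1, inequality (10) and Lemma 6 then apply as before. ∎

## VI. Conclusion

For Gaussian sensing, incoherent blocks, uniform supports and isotropic coefficients, blind CS can be solved in polynomial time from $(1+\varepsilon)n\max(\alpha_{\rm c},\alpha_{\rm s})$ signals, once $m>\kappa$ and $m\ge C_0\log(2L)$. The first term is necessary for any method of exact recovery. The second is necessary for low-degree tests, up to the factor $m/(m+1)$, and can be avoided by measuring a few signals more heavily.

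The analysis keeps the number of atoms fixed as $n$ grows, and it does not give practical values for the constants. It does not cover overcomplete or coherent dictionaries, or the pixel masks used in inpainting. Those cases remain open, as does the question of whether every polynomial-time algorithm fails inside the gap.
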